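# On the Storage Capacity of Hidden States of Modern Hopfield Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Modern Hopfield attention (MHA) gives each attention head a hidden state, an exponential moving average of its attention scores across layers. This state has been studied as a remedy for rank collapse. We ask how many bits it allows a Transformer to keep indefinitely when activations are reliable to $p$ bits. With $T$ tokens of width $d$, self-attention keeps about $Tdp$ bits. We prove a capacity law for MHA that is asymptotically exact for large precision, head count and head dimension. If the hidden state has a half-life of $\tau$ layers, the capacity is $\frac14Td\tau p^2$ up to a threshold, beyond which it approaches $T^2p$ bits per head along an explicit curve. A weight-tied block attains this law by refreshing its attention scores periodically, while fixed points give no leading-order gain. The extra memory can also be used for computation. At constant width and logarithmic precision, looped MHA with averaging coefficient $1/2$ decides exactly $\mathsf{DSPACE}(T\log^2T)$, and a slower average gives exactly $\mathsf{DSPACE}(T^2\log T)$. Both classes are unconditionally larger than that of looped self-attention.

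## 1 Introduction

Storage capacity has guided the development of associative memory, from the Hopfield network [2] to its modern versions [3, 4]. These models are now closely tied to Transformers, since their update rule becomes self-attention when the hidden neurons relax instantly [5, 6]. Masumura and Taki [1] dropped this adiabatic assumption and obtained modern Hopfield attention (**MHA**), in which every head carries a $T\times T$ hidden state from layer to layer. They reported better accuracy and weaker rank collapse, with no new parameters.

How much can a Transformer remember with this hidden state? Its size suggests $T^2$ numbers per head, but there are reasons to expect much less. Every entry decays geometrically. A layer can write only a low-rank update, and it can read only through a softmax and a narrow value matrix. At a fixed point the hidden state is a function of the tokens, so it holds nothing of its own.

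We answer the question by determining the number of bits that survive arbitrarily many layers under errors of size $2^{-p}$. Table 1 shows the result for $h$ heads of dimension $k$ and width $d=hk$.

| Attention | Regime | Capacity in bits |
|---|---|---|
| self-attention | | $Tdp$ |
| MHA, fixed points only | | at most $Tdp$ |
| MHA | $k\tau p\le 2T$ | $\frac14Td\,\tau p^2$ |
| MHA | $k\tau p\ge 2T$ | $hT^2\left(p-\frac{T}{k\tau}\right)$ |

*Table 1: Leading-order capacity. The half-life of the hidden state is $\tau$ layers.*

Our contributions are the following.

- We prove matching upper and lower bounds on the capacity of MHA. The upper bound allows layer-dependent weights and arbitrary processing between attention layers. The lower bound uses one weight-tied block with a ReLU network of polynomial size.
- We show that memories stored on orbits of period $m$ gain at most a factor of about $m$ over self-attention. The period of our construction is therefore optimal up to a factor of two.
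- We characterize the languages decided by looped MHA. This gives an unconditional separation from looped self-attention.

## 2 Related Works

Passing attention scores between layers goes back to RealFormer [7], and [1] derives the moving-average form from the Hopfield dynamics. These works concern training and rank collapse. We know of no earlier capacity theorem or complexity separation for this mechanism.

Classical capacity results [2–5] count patterns programmed into the weights. Our quantity is a working memory: it counts the messages that one network can keep in its state. Kumar et al. [8] construct superpolynomially many robust limit cycles in asymmetric binary Hopfield networks. Our cycles outnumber all the distinguishable configurations of the visible neurons.

Looped Transformers can run programs [9], and Zhang [10] bounds their workspace by the $Tdp$ bits of the token state. Larger workspaces have been obtained from padding tokens [11] and from a separate key-value cache for each iteration during generation [12]. Our networks add no tokens.

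Several ideas in our proofs come from elsewhere. Periodic refresh is the principle of dynamic RAM and of the synaptic theory of working memory [13], where capacity has been estimated from the longest viable refresh period [14]. Decaying outer-product memories and their use as buffers appear in [15, 16]. Noise is known to limit the memory and computing power of analog systems [17, 18], and our definition is a zero-error version [19] of that notion of memory. Encoding an observation relative to a running prediction is standard in control under communication constraints [20]. Our upper bound combines this device with a coarse description of the past, which produces the constant $1/4$.

## 3 Method: MHA as a Noisy Memory

### 3.1 MHA with Finite Precision

The visible state entering layer $n\ge0$ is $X_n\in[-1,1]^{T\times d}$. Each head forms $Q_n=X_nW_Q$, $K_n=X_nW_K$ and $V_n=X_nW_V$. The weights are $d\times k$ matrices whose entries have absolute value at most $B$, where $B\ge1$. The usual factor $1/\sqrt k$ is absorbed in $W_Q$. With the head index suppressed, a layer is

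$$H_n=\alpha'H_{n-1}+(1-\alpha')Q_nK_n^\top+\xi_n,\tag{1}$$

$$Y_n=\mathrm{softmax}(H_n)V_n+\eta_n,\tag{2}$$

$$X_{n+1}=\Phi_n(X_n,Y_n)+\zeta_n.\tag{3}$$

In (3) the outputs of the heads are concatenated, and $\Phi_n$ takes values in $[-1,1]^{T\times d}$.

Let $p$ be a positive integer and $\varepsilon=2^{-p}$. A *run* is a trajectory in which all entries of the errors $\xi_n,\eta_n,\zeta_n$ have absolute value at most $\varepsilon$, and $X_n$ stays in the cube. Fixed-point rounding of the three tensors is one example.

We use three classes of networks, each contained in the one before.

- In a *general* network, the weights may depend on $n$ and the maps $\Phi_n$ are arbitrary.
- In a *looped* network, all layers are equal and $\Phi$ applies one ReLU network to the pair $(x,y)$ of each token.
- An *additive* looped network has $\Phi(x,y)=\mathrm{FFN}(\alpha x+(1-\alpha)y)$ for a ReLU network $\mathrm{FFN}$. This is the skip connection of [1].

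Self-attention is the case $\alpha'=0$. For $0<\alpha'<1$ we define the half-life $\tau$ by $\alpha'=2^{-1/\tau}$. The values $\alpha'=0.5$ and $0.7$ used in [1] give $\tau=1$ and $\tau\approx1.94$.

### 3.2 Storage Capacity

The state entering layer $n$ is $(X_n,H_{n-1})$. A set $\mathcal C$ of initial states is a *code* for a network if runs from two different members of $\mathcal C$ never have the same state at the same layer. The *capacity* $C$ is the supremum of $\log_2|\mathcal C|$ over all general networks with the given parameters and all their codes.

This requirement is weak, since the reader may inspect the whole state exactly. Our codes satisfy more. Their messages can be read from the visible states alone, and each message is held by an attracting cycle.

Lower-order losses are measured by

$$\lambda=8+4\left\lceil\log_2\big(TdBp(1+\tau)\big)\right\rceil .$$

Asymptotic statements about capacity refer to any sequence of parameters such that

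$$\lambda=o(p),\qquad k=o(T),\qquad \tau\text{ is bounded away from }0.\tag{4}$$

## 4 Capacity Results

### 4.1 The Adiabatic Limit

We begin with the standard count for self-attention.

**Proposition 4.1.** *If $\alpha'=0$ and $p\ge2$, then $Td(p-2)\le C\le Td(p+2)$.*

*Proof.* Choose $\zeta_0$ to round $X_1$ to multiples of $\varepsilon$, and let all other errors vanish. Then $(X_2,H_1)$ is a function of $X_1$, which has at most $2^{Td(p+2)}$ values. For the lower bound, let $\Phi$ round each entry of $X$ to the nearest multiple of $4\varepsilon$ in $[0,1)$. ∎

### 4.2 The Capacity Law

Define

$$s=\frac{k\tau p}{T},\qquad F(s)=\begin{cases}s/4,&s\le2,\\ 1-1/s,&s\ge2,\end{cases}\qquad C^*=hT^2p\,F(s).$$

**Theorem 4.2.** *Assume (4), $h\ge4$ and $k\ge3$. Then*

$$\Big(1-\frac3h\Big)\Big(1-\frac1k\Big)-o(1)\;\le\;\frac{C}{C^*}\;\le\;1+o(1).$$

*In particular, $C\sim C^*$ when $h,k\to\infty$. The lower bound is attained by a looped network whose attention weights $W_Q,W_K,W_V$ have entries in $\{0,1\}$ and whose ReLU network has size $\mathrm{poly}(d,p)$.*

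*Sketch of proof.* The full proof is in Appendix C.

For the lower bound, we use $m$ groups of $k$ columns of each hidden state. One-hot values select a group to read. At the next layer, one-hot keys select the same group, and the queries restore its contents. An entry loses $m/\tau$ bits between two visits, so it can hold about $p-m/\tau$ bits. Optimizing the period gives

$$\max_{0\le m\le T/k}Td\;m\Big(p-\frac m\tau\Big)=C^*.\tag{5}$$

For the upper bound, suppose $s\le2$. A visible state of age $j$ enters $H$ with weight about $2^{-j/\tau}$. The leading $p/2$ bits of $H$ are therefore specified by about $Td\sum_j(p/2-j/\tau)_+\approx Td\tau p^2/8$ bits describing the past. Given these bits, the attention output $t$ layers later can be predicted except for about $(p/2-t/\tau)_+$ bits per entry. Recording the missing bits costs another $Td\tau p^2/8$. Two runs with the same record can then be made to merge. For $s>2$, the middle bits of $H$ are recorded directly.

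Describing the past alone, to full precision, would give the constant $1/2$. The smaller constant arises because reading is as restricted as writing.

At $\alpha'=1/2$ and long context, the hidden state multiplies the capacity by $p/4$. When $\tau\gg T/(kp)$, almost all $p$ bits of almost every attention score can be kept indefinitely.

### 4.3 Fixed Points and Cycles

Hopfield networks normally store memories at fixed points. The gain in Theorem 4.2 cannot be obtained in that way.

**Theorem 4.3.** *Let $\mathcal C$ be a code for a looped network. If each member of $\mathcal C$ returns to itself after $m$ error-free layers, then*

$$\log_2|\mathcal C|\le m\,Td\,(p+\lambda).$$

The proof is in Appendix D.1. The maximizer in (5) is $m^*=\min\{\tau p/2,\,T/k\}$, and $C^*\ge Tdp\,m^*/2$. A periodic code of asymptotically full capacity therefore needs period at least $(1-o(1))m^*/2$.

The theorem also bears on the search for an energy function of MHA, raised in [1]. An energy that strictly decreases away from fixed points excludes all longer cycles. A network with such an energy keeps at most $Td(p+\lambda)$ bits in its periodic orbits.

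### 4.4 Effect of $\alpha$ and of the Causal Mask

The upper bound covers additive networks, and its proof is unchanged by a causal mask. The lower bound extends as follows.

**Proposition 4.4.** *Assume (4) and $h,k\to\infty$, and fix $0<\alpha<1$.*

1. *Additive looped networks store $(1-o(1))C^*$ bits if $s\le2$ or $s\to\infty$. They store at least $(\frac12-o(1))C^*$ bits for every $s$.*
2. *With a causal mask, additive looped networks store $(1-o(1))C^*$ bits if $s\to0$.*

The proof is in Appendix D.2. Thus, at fixed $\alpha'$ and for $T\gg kp$, the law $\frac14Td\tau p^2$ holds for both encoders and decoders with the skip connection of [1].

## 5 How MHA Extends Looped Transformers

### 5.1 The Workspace of a Looped Transformer

A Transformer starts from $H_{-1}=0$, so it is not obvious that the capacity above can be used. We show that all of it, up to a constant factor, is available as workspace.

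Let $\alpha'=1-1/\nu$, where $\nu=\nu(T)\le T$ is a positive integer. We consider families of looped networks, one for each input length $T$, with the following properties.

- The numbers $h$ and $k$ are constant, $B=T^{O(1)}$ and $p=O(\log T)$.
- All weights are rational, and the network has a description of $\mathrm{polylog}\,T$ bits.
- Initially $H_{-1}=0$. Row $i$ of $X_0$ consists of multiples of $\varepsilon$ and depends only on $T$, $i$ and the $i$-th input symbol.
- The description, the embedding, $\nu$ and $p$ are computable in polylogarithmic space.

A family *decides* a language if the following holds on every sufficiently long input and in every run. A designated entry of $X_n$ eventually leaves $[-\frac12,\frac12]$, and its sign at the first such layer gives the answer. Write $\mathsf{LOOP}[\nu]$ for the resulting class.

Self-attention is the case $\nu=1$. The simulation argument of [10], repeated in Appendix E, gives

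$$\mathsf{LOOP}[1]\subseteq\mathsf{DSPACE}(T\log T).\tag{6}$$

### 5.2 Theoretical Implication

**Theorem 5.1.** *If $2\le\nu(T)\le T$, then*

$$\mathsf{LOOP}[\nu]=\mathsf{DSPACE}\big(T\log T\cdot\min\{T,\ \nu\log T\}\big).$$

*Width $12$ suffices. For additive networks with fixed rational $\alpha\in(0,1)$, width $24$ suffices.*

*Sketch of proof.* The refreshed entries hold the tape of a Turing machine, and a head with uniform attention broadcasts the scanned symbol. Conversely, a machine can follow one run by storing either the hidden state or the last $O(\nu\log T)$ visible states. The full proof is in Appendix E.

The space hierarchy theorem [23] states that $\mathsf{DSPACE}(f)\subsetneq\mathsf{DSPACE}(g)$ whenever $g\ge\log T$ is space-constructible and $f=o(g)$. Together with (6), it yields a separation.

**Corollary 5.2.**

$$\mathsf{LOOP}[1]\;\subsetneq\;\mathsf{LOOP}[2]=\mathsf{DSPACE}(T\log^2T)\;\subsetneq\;\mathsf{LOOP}[T]=\mathsf{DSPACE}(T^2\log T).$$

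The first strict inclusion already occurs at $\alpha'=1/2$, the value used for the language models in [1]. No constant increase in width, and no number of further iterations, allows self-attention to close this gap.

## 6 Conclusion

We determined how much information the hidden state of MHA allows a Transformer to retain. Below saturation, the capacity is linear in the half-life and quadratic in the precision. Periodic refresh attains it, whereas fixed points hold no more than self-attention to leading order. The same mechanism makes looped MHA strictly more powerful than looped self-attention, with the coefficient $\alpha'$ setting the available space. Whether trained networks learn to refresh their attention scores remains an open empirical question.

## References

[1] T. Masumura and M. Taki. On the role of hidden states of modern Hopfield network in Transformer. arXiv:2511.20698, 2025.

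[2] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS*, 1982.

[3] D. Krotov and J. J. Hopfield. Dense associative memory for pattern recognition. *NeurIPS*, 2016.

[4] M. Demircigil, J. Heusel, M. Löwe, S. Upgang and F. Vermet. On a model of associative memory with huge storage capacity. *J. Stat. Phys.*, 2017.

[5] H. Ramsauer et al. Hopfield networks is all you need. *ICLR*, 2021.

[6] D. Krotov and J. J. Hopfield. Large associative memory problem in neurobiology and machine learning. *ICLR*, 2021.

[7] R. He, A. Ravula, B. Kanagal and J. Ainslie. RealFormer: Transformer likes residual attention. arXiv:2012.11747, 2020.

[8] A. Kumar, A. Khina, F. Mallmann-Trenn and E. Natale. Beyond fixed points: Superpolynomial capacity of asymmetric Hopfield networks. arXiv:2605.24611, 2026.

[9] A. Giannou et al. Looped Transformers as programmable computers. *ICML*, 2023.

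[10] H. Zhang. Chain-of-thought and compressed looped Transformers: A memory-budget separation. arXiv:2605.30757, 2026.

[11] W. Merrill and A. Sabharwal. Exact expressive power of Transformers with padding. *NeurIPS*, 2025.

[12] K. Zhou and P. Lu. Internalizing chain-of-thought into looped Transformers. arXiv:2610.25998, 2026.

[13] G. Mongillo, O. Barak and M. Tsodyks. Synaptic theory of working memory. *Science*, 2008.

[14] Y. Mi, M. Katkov and M. Tsodyks. Synaptic correlates of working memory capacity. *Neuron*, 2017.

[15] J. Ba, G. Hinton, V. Mnih, J. Z. Leibo and C. Ionescu. Using fast weights to attend to the recent past. *NeurIPS*, 2016.

[16] E. P. Frady, D. Kleyko and F. T. Sommer. A theory of sequence indexing and working memory in recurrent neural networks. *Neural Computation*, 2018.

[17] W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. *Neural Computation*, 1998.

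[18] M. Braverman, J. Schneider and C. Rojas. Space-bounded Church-Turing thesis and computational tractability of closed systems. *Phys. Rev. Lett.*, 2015.

[19] C. E. Shannon. The zero error capacity of a noisy channel. *IRE Trans. Inf. Theory*, 1956.

[20] S. Tatikonda and S. Mitter. Control under communication constraints. *IEEE Trans. Autom. Control*, 2004.

[21] P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

[22] J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 2021.

[23] R. E. Stearns, J. Hartmanis and P. M. Lewis. Hierarchies of memory limited computations. *Symposium on Switching Circuit Theory and Logical Design*, 1965.

## A Limitations

The capacity law is asymptotic. We have not optimized $\lambda$, and the bounds make no numerical prediction for 16-bit models. The exact constant remains undetermined for fixed $h$ or $k$, for additive networks with bounded $s>2$, and for causal networks when $s$ does not tend to zero.

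The errors are worst-case and act on $X$, $H$ and $Y$. Arithmetic inside $\Phi$ is exact. Our networks are built by hand, have deep feed-forward blocks, and use no normalization layers. Theorem 5.1 places no bound on the number of iterations.

## B Preliminaries

We write $\|\cdot\|$ for the largest absolute entry, taken over all heads. Let $S_n(X)=XW_QW_K^\top X^\top$ be the scores of layer $n$, and put $R=kd^2B^2$. For $X,X'$ in the cube,

$$\|XW_V\|\le dB,\qquad\|S_n(X)\|\le R,\qquad\|S_n(X)-S_n(X')\|\le2R\|X-X'\|.\tag{7}$$

At a probability vector $\pi$, the derivative of softmax in direction $v$ has $\ell_1$-norm $\sum_j\pi_j|v_j-\langle\pi,v\rangle|$. This is at most the standard deviation of $v$ under $\pi$, and hence at most $\|v\|$. Therefore

$$\|(\mathrm{softmax}(H)-\mathrm{softmax}(H'))V\|\le\|H-H'\|\,\|V\|.\tag{8}$$

The same holds with a mask. Writing $\nu=1/(1-\alpha')$, we also have

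$$\tau\le\nu\le1+2\tau,\qquad 10\,p\,dBR\le2^\lambda.\tag{9}$$

The bounds on $\nu$ follow from $1/x\le1/(1-e^{-x})\le1+1/x$ at $x=(\ln2)/\tau$.

The next lemma uses bit extraction [21] and the median device of [22].

**Lemma B.1.** *ReLU networks of size polynomial in $\ell$, the circuit size and $p$, respectively, can do the following.*

1. *Return the binary digits of an integer $j\in[0,2^\ell)$ from any input within $0.4$ of $j$. On all other inputs the outputs lie in $[0,1]$.*
2. *Evaluate a Boolean circuit on binary inputs.*
3. *Approximate $\gamma^{-1}\ln y$ to within $\varepsilon$ on $[1/(6T),2]$, provided $T\le2^p$ and $2^{-p}\le\gamma\le1$.*

*Proof.* (1) The ramp $\sigma(t)=\min\{1,\max\{0,5t+\frac12\}\}$ equals the indicator of $t>0$ when $|t|\ge0.1$. On input $z$, the leading digit is $\sigma(z-2^{\ell-1}+\frac12)$. Subtract $2^{\ell-1}$ times this digit and repeat.

(2) Use $1-a$ for negation and $\mathrm{ReLU}(a+a'-1)$ for conjunction.

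(3) Let $\ell=3p+8$. At least two of the numbers $2^\ell y$, $2^\ell y+\frac13$ and $2^\ell y+\frac23$ lie within $0.4$ of an integer. For each of these, part (1) returns an integer $j$ with $|j2^{-\ell}-y|\le2^{1-\ell}$. Between these two points the function has Lipschitz constant at most $12T/\gamma\le2^{2p+4}$, so its two values differ by at most $\varepsilon/8$. A circuit of size $\mathrm{poly}(p)$ evaluates it at $j2^{-\ell}$ to within $\varepsilon/2$. Two of the three results are thus within $\varepsilon$ of the target, and so is their median. The median is computable by a ReLU network. ∎

All weights in this lemma are rationals of polynomial bit length.

## C Proof of Theorem 4.2: The Capacity Law

### C.1 Upper Bound

**Lemma C.1.** *For every integer $0\le r\le p$, put $U=(p-r)/2+\lambda+2$. Then*

$$C\le Td\,(\tau U^2+2U+p+2)+hT^2r.\tag{10}$$

*Moreover,*

$$C\le hT^2(p+\lambda)+Td(p+2).\tag{11}$$

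*Proof.* Subsets of codes are codes, so it suffices to bound a finite code $\mathcal C$. Choose $N\ge\tau p+1$ such that $\alpha'^N\|H_{-1}\|\le\varepsilon$ for every member. From each member, consider the run with $\xi_n=0$ in which $\eta_n$ and $\zeta_n$ round $Y_n$ and $X_{n+1}$ to the nearest multiples of $\varepsilon$, with a fixed rule for ties. Put $\theta=(p-r)/2$. We make a record of this run in three parts.

*The past.* Unrolling (1) gives

$$H_{N-1}=(1-\alpha')\sum_{j=0}^{N-1}\alpha'^jS_{N-1-j}(X_{N-1-j})+\alpha'^NH_{-1}.$$

Let $J=\lceil\tau\theta\rceil$. For $0\le j<J$, record a point of the cube within $2^{-(\theta-j/\tau)}$ of $X_{N-1-j}$. This needs $\lceil2^{\theta-j/\tau}\rceil\le2^{U-j/\tau}$ choices per entry.

Substitute these points in the sum and drop all other terms. By (7), the result differs from $H_{N-1}$ by at most

$$(1-\alpha')J\cdot2R\,2^{-\theta}+R\alpha'^J+\varepsilon\le5pR\,2^{-\theta}.$$

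Here we used $(1-\alpha')J\le\theta+1\le p/2+1$, which follows from (9).

*The present.* Each entry of $H_{N-1}$ now lies in a known interval. Divide that interval into $2^r$ equal parts, and record the part containing the entry. This costs $hT^2r$ bits in total. The midpoints form an estimate $\hat H_{N-1}$ with error at most

$$\Delta=5pR\,2^{-\theta-r}=5pR\,2^{\theta}\varepsilon .$$

Also record $X_N$ exactly, at a cost of at most $Td(p+2)$ bits.

*The future.* Let $L=\lceil\tau(\theta+\lambda)\rceil$. Suppose that the record so far determines $X_N,\dots,X_{N+t}$. Then it determines the estimates

$$\hat H_n=\alpha'\hat H_{n-1}+(1-\alpha')S_n(X_n),\qquad N\le n\le N+t,$$

and $\|H_{N+t}-\hat H_{N+t}\|\le\alpha'^t\Delta$. It also determines $V_{N+t}$. By (7) and (8), the unrounded attention output is therefore known to within $dB\alpha'^t\Delta$. For $0\le t<L$, the number of possible values of each entry of $Y_{N+t}$ is at most

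$$\frac{2dB\alpha'^t\Delta}{\varepsilon}+2\le2^{\theta+\lambda-t/\tau}+2\le2^{U-t/\tau}.$$

Record which values occur. This determines $X_{N+t+1}$, whatever the map $\Phi_{N+t}$ is, and the induction continues.

*Merging.* At layer $N+L$ the estimation error is at most $\alpha'^L\Delta\le\varepsilon$. We modify the run at this layer by choosing $\xi_{N+L}$ so that $H_{N+L}=\hat H_{N+L}$. The state $(X_{N+L+1},H_{N+L})$ is then a function of the record. Different members of $\mathcal C$ must therefore have different records.

The past and the future each cost at most

$$Td\sum_{t\ge0}(U-t/\tau)_+\le Td\,(\tau U^2/2+U)$$

bits. Adding the cost of the present proves (10).

For (11), use $\xi_N$ to round $H_N$ to multiples of $\varepsilon$ instead. Before rounding, $\|H_N\|\le R+\varepsilon$, so each entry has at most $2^{p+\lambda}$ possible values. Counting the states $(X_{N+1},H_N)$ gives the bound. ∎

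### C.2 Refreshing the Hidden State

We give one construction that serves for both storage and computation. Fix positive integers $m,b,c$, and let $\mathcal W=\{0,2^{-b},\dots,1-2^{-b}\}$. A *word* is an array $(w^{g,a})$ of elements of $\mathcal W$, indexed by $1\le g\le h-3$ and $1\le a\le k-1$.

A *refresh machine* has processors $i=0,\dots,T-1$. Before step $n$, processor $i$ holds a signal in $\mathcal W$, an answer in $\{-1,0,1\}$, and a $c$-bit register that includes $i$ and $n\bmod m$. At step $n$, every processor applies the same Boolean circuit.

- Its inputs are the register, the sum of all current signals, and the word $w_{n-m}(i)$.
- Its outputs are the new register, signal and answer, and a word $w_n(i)$.

The words with $-m-1\le n<0$ are initial data.

Assume

$$h\ge4,\quad k\ge3,\quad mk\le T,\quad b+m/\tau\le p-\lambda,\quad c\le p-\lambda.\tag{12}$$

Label the first $mk$ tokens by pairs $[t,a]$, where $t\in\mathbb Z/m\mathbb Z$ and $0\le a<k$. Let $e_0,\dots,e_{k-1}$ be the standard basis of $\mathbb R^k$. Row $i$ of the *ideal visible state* $\bar X_n$ has $h$ blocks of length $k$.

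- Block $g\le h-3$ has $0$ in place $0$ and $w^{g,a}_{n-1}(i)-\alpha'^mw^{g,a}_{n-1-m}(i)$ in place $a\ge1$.
- Block $h-2$ is the write address. It equals $e_a$ if $i=[n-1,a]$, and is zero otherwise.
- Block $h-1$ is the read address. It equals $e_a$ if $i=[n,a]$, and is zero otherwise.
- Block $h$ contains the register as a multiple of $2^{-c}$ in $[0,1)$, then the signal, the answer, and zeros.

The *ideal hidden state* of head $g\le h-3$ is

$$(\bar H^g_n)_{i,[n-j,a]}=(1-\alpha')\,\alpha'^{\,j-1}\,w^{g,a}_{n-j}(i),\qquad1\le j\le m,\quad1\le a<k.\tag{13}$$

All other entries, including those of the last three heads, are zero. Put $E=(4k+\nu)\varepsilon$.

**Lemma C.2.** *Under (12), there is a looped network for which the inequalities*

$$\|X_n-\bar X_n\|\le2\varepsilon,\qquad\|H_{n-1}-\bar H_{n-1}\|\le E\tag{14}$$

*hold for all $n$ in every run in which they hold for $n=0$. The network does not depend on the initial data. Its attention weights have entries in $\{0,1\}$, and its ReLU network has size polynomial in $d$, $p$ and the circuit size.*

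*Proof.* Head $g\le h-3$ takes block $g$ as its query, the write address as its key, and the read address as its value. The last three heads have zero queries and keys. Their values are zero, except for one channel of head $h$, which carries the signal.

*Writing.* In head $g\le h-3$, the scores $S(\bar X_n)$ vanish outside the columns $[n-1,a]$ with $a\ge1$. In such a column, the error-free update of $\bar H_{n-1}$ gives

$$(1-\alpha')\alpha'^mw_{n-1-m}+(1-\alpha')\big(w_{n-1}-\alpha'^mw_{n-1-m}\big)=(1-\alpha')w_{n-1}.$$

Every other column is multiplied by $\alpha'$. Hence

$$\bar H_n=\alpha'\bar H_{n-1}+(1-\alpha')S(\bar X_n).$$

*Reading.* Let $\bar Y_n$ be the error-free output computed from $\bar H_n$ and $\bar X_n$. In head $g\le h-3$, its row $i$ has entries $\bar y_a=\mathrm{softmax}(\bar H_n^g)_{i,[n,a]}$. All entries of $\bar H_n$ lie in $[0,1]$, so $\bar y_a\ge1/(3T)$. The case $j=m$ of (13) gives

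$$\ln\bar y_a-\ln\bar y_0=\gamma\,w^{g,a}_{n-m}(i),\qquad\gamma=(1-\alpha')\alpha'^{\,m-1}.\tag{15}$$

Head $h$ returns the mean of the signals.

*Propagation of errors.* Assume (14) at layer $n$. Queries and keys have entries in $[-1,1]$, so the scores are within $4k\varepsilon$ of their ideal values. Since $\alpha'\nu+1=\nu$,

$$\|H_n-\bar H_n\|\le\alpha'E+(1-\alpha')4k\varepsilon+\varepsilon=E.$$

By (8), $\|Y_n-\bar Y_n\|\le E+3\varepsilon$. Define the tolerance

$$\delta=\frac{2^\lambda\varepsilon}{70\,T(1+\tau)}.$$

The definition of $\lambda$, together with (9) and (12), gives

$$E+3\varepsilon\le\delta/p,\qquad35\,T\,2^b\delta\le\gamma,\qquad2^c\delta\le1/70.\tag{16}$$

For the first inequality, use $E+3\varepsilon\le2d(1+\tau)\varepsilon$. For the second, use $\gamma\ge2^{-m/\tau}/(2(1+\tau))$. This last estimate also gives $\gamma\ge2^{-p}$, and $T\le2^\lambda\le2^p$, so Lemma B.1(3) applies.

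*Correction of errors.* We construct $\Phi$ so that it works on every input within $\delta$ of $(\bar X_n,\bar Y_n)$. By (16) and Lemma B.1(1), each token recovers its register and the sum of the signals exactly.

In a head $g\le h-3$, the inputs $y_a$ lie in $[1/(6T),2]$, and $|\ln y_a-\ln\bar y_a|\le6T\delta$. Using (15) and Lemma B.1(3), the token computes each entry of $w_{n-m}(i)$ with error at most

$$12T\delta/\gamma+2\varepsilon\le14T\delta/\gamma\le0.4\cdot2^{-b}.$$

It therefore recovers this word exactly. It then evaluates the circuit of the machine and computes the new addresses from its register. Finally it outputs its row of $\bar X_{n+1}$, with $\alpha'^m$ replaced by a $p$-bit approximation in $[0,1]$. A last clipping layer keeps $\Phi$ in the cube on all other inputs.

The output is within $\varepsilon$ of $\bar X_{n+1}$. Adding $\zeta_n$ proves (14) at layer $n+1$. ∎

We will use two features of this proof. The output of $\Phi$ is the same for all inputs within $\delta$ of the ideal input. The inputs that actually occur are within $\delta/p$.

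### C.3 Matching the Bounds

*Lower bound.* Take

$$m=\lfloor m^*\rfloor,\qquad b=\lfloor p-\lambda-m/\tau\rfloor,\qquad c=2\lceil\log_2T\rceil,$$

where $m^*=\min\{\tau p/2,T/k\}$. By (4), $m^*\to\infty$ and (12) eventually holds. Use the *storage machine*, which sets $w_n=w_{n-m}$ and keeps all signals and answers zero. Each choice of $m$-periodic word sequences gives an initial state $(\bar X_0,\bar H_{-1})$.

For two different choices, (13) and (16) show that the ideal hidden states differ by at least $\gamma2^{-b}>2E$ at every layer. By Lemma C.2 these initial states form a code. Since $p-m^*/\tau\ge p/2$, it stores

$$(h-3)(k-1)\,Tmb\ge(1-o(1))\Big(1-\frac3h\Big)\Big(1-\frac1k\Big)Td\,m^*\Big(p-\frac{m^*}\tau\Big)$$

bits. By (5), this is the claimed lower bound.

The visible states show $(1-\alpha'^m)w_{n-1}$ to within $2\varepsilon$, and $(1-\alpha'^m)2^{-b}\ge\gamma2^{-b}>4\varepsilon$. Any $m$ consecutive visible states therefore reveal the message. Moreover, all error-free runs that start in the neighborhood (14) have the same $m$-periodic visible states from layer $1$ onward. Their hidden states converge geometrically to a common periodic sequence, so each message is held by an attracting cycle.

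*Upper bound.* By passing to subsequences, we may assume that $s$ is bounded or that $s\to\infty$. In the second case $F(s)\to1$ and $Td=o(hT^2)$, so (11) suffices.

If $s$ is bounded, then $Td\tau p^2=hT^2ps=O(C^*)$. By (4), inequality (10) becomes

$$C\le\tfrac14Td\,\tau(p-r)^2+hT^2r+o(C^*).$$

For $s\le2$, take $r=0$, and the first term is $C^*$. For $s>2$, take $r=\lceil p(1-2/s)\rceil$. The first two terms then sum to at most

$$\frac{hT^2p}{s}+hT^2p\Big(1-\frac2s\Big)+hT^2=(1+o(1))C^*.$$

This completes the proof of Theorem 4.2. ∎

## D Proofs for Periodic Codes and Architectural Variants

### D.1 Proof of Theorem 4.3

On an error-free orbit of period $m$, with indices taken modulo $m$,

$$H_n=\frac{1-\alpha'}{1-\alpha'^m}\sum_{j=0}^{m-1}\alpha'^jS(X_{n-j}).$$

This is a convex combination of scores. Suppose that two such orbits satisfy $\|X_n-X_n'\|\le\varepsilon/(2dBR)$ for every $n$. By (7), $\|H_0-H'_0\|\le\varepsilon/(dB)$.

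Start on the first orbit and choose $\xi_0=H_0'-H_0$. By (8), this changes the attention output by at most $\varepsilon$, so $\eta_0$ can undo the change. Then choose $\zeta_0=X_1'-X_1$. This run reaches $(X_1',H_0')$ and thus meets the error-free run of the second orbit.

Partition $[-1,1]$ into $\lceil4dBR/\varepsilon\rceil\le2^{p+\lambda}$ equal intervals. This partitions the possible tuples $(X_0,\dots,X_{m-1})$ into at most $2^{mTd(p+\lambda)}$ boxes. We have shown that each box contains the tuple of at most one member of the code. ∎

### D.2 Proof of Proposition 4.4

An additive network sees only $z=\alpha x+(1-\alpha)y$. In the induction of Lemma C.2, $z$ is within $\delta/p$ of $\alpha\bar x+(1-\alpha)\bar y$. It suffices to recover $\bar x$ and $\bar y$ to within $\delta$ by a ReLU network and then apply the earlier map $\Phi$. Assume $p\ge1/\min\{\alpha,1-\alpha\}$.

*Arbitrary $s$.* Use the construction with head dimension $k'=\lfloor k/2\rfloor$. Put the visible coordinates in the first $k'$ places of each block and the value channels in the next $k'$ places. Then $\bar x$ and $\bar y$ occupy disjoint coordinates, and division by $\alpha$ or $1-\alpha$ recovers them. This works for every refresh machine.

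For the storage machine it gives $(1-o(1))hT^2pF(s/2)$ bits. The function $F$ is concave and $F(0)=0$, so $F(s/2)\ge F(s)/2$. Also $F(s/2)/F(s)\to1$ as $s\to\infty$.

*The case $s\le2$.* Keep the full head dimension and the parameters of Appendix C.3, so that $m=\lfloor\tau p/2\rfloor$. In the last three blocks $\bar y=0$, and division by $\alpha$ suffices. In each other block,

$$\bar x_0=0,\qquad\bar x_a=(1-\alpha'^m)w^{g,a}_{n-1}(i),\qquad0\le\bar y_a-\bar y_0\le\gamma,$$

where the last bound follows from (15). Since $\alpha'^m\to0$ and $\delta\le\gamma$,

$$\frac{z_a-z_0}{\alpha(1-\alpha'^m)}=w^{g,a}_{n-1}(i)+O_\alpha(\gamma).$$

Moreover,

$$2^b\gamma\le2^{\,p-\lambda-(2m-1)/\tau}\le2^{\,3/\tau-\lambda}\to0.$$

Lemma B.1(1) therefore recovers $w_{n-1}(i)$, and hence this block of $\bar x$, exactly. Then $(z-\alpha\bar x)/(1-\alpha)$ is within $\delta$ of $\bar y$. This proves part 1.

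*The causal mask.* Every row $i\ge mk$ sees all labelled columns. For these rows, (15) and the bound $\bar y_a\ge1/(3T)$ remain valid. In the first $mk$ rows we store zero words. To enforce this, take the conjunction of each extracted word digit with the flag $i\ge mk$, computed from the register. Extracted digits always lie in $[0,1]$, so the result is exactly zero in those rows. The fraction of rows lost is $mk/T\le s/2\to0$. This proves part 2. ∎

## E Proof of Theorem 5.1: The Space Class

### E.1 Simulating a Turing Machine

Put $Z=T\log T\cdot\min\{T,\nu\log T\}$. A language in $\mathsf{DSPACE}(Z)$ is decided by a one-tape machine that uses at most $AZ$ cells, for some constant $A$. Take

$$h=4,\quad k=3,\quad B=1,\quad p=D\lceil\log_2T\rceil,\quad b=\lfloor p/4\rfloor,\quad m=\lfloor\min\{\tau p/2,\,T/3\}\rfloor,$$

where $D$ is a large constant.

The registers described below have $c=O(\log T)$ bits, and $\lambda=O(\log T)$. For large $T$, both implied constants are independent of $D$. Thus (12) holds when $D$ is large. By (9), $\tau=\Theta(\nu)$, so $Tmb=\Omega(DZ)$. For large $D$, the $m$ words of all processors can therefore hold the tape. Assign tape cell $j$ to processor $j\bmod T$, at local position $\lfloor j/T\rfloor$, and encode the blank symbol by zeros.

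All initial words are zero, so $\bar H_{-1}=0$. Register $i$ initially contains the $i$-th input symbol, and we use $\bar X_0$ as the embedding. Call $m$ consecutive steps a sweep. During the first sweep, each processor writes its input symbol at local position $0$.

Every register also keeps the state and head position of the Turing machine. One transition takes two sweeps.

1. When the word containing the scanned cell is read, its owner copies the scanned symbol into its signal and holds it there. All other signals are zero.
2. Every processor learns the scanned symbol from the sum of the signals. The owner writes the new symbol when that word returns. At the end of the sweep, all processors update the state and head position, and the signal is cleared.

All other data are copied unchanged. When the machine halts, the answer changes from $0$ to $\pm1$.

These rules form a circuit of size $\mathrm{polylog}\,T$. Lemma C.2 turns it into a looped network of width $12$ that decides the language in every run. The circuit and the required approximations of $\alpha'^m$ and $\gamma^{-1}$ are computable in polylogarithmic space. The first construction of Appendix D.2 gives an additive network of width $24$.

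### E.2 Simulating the Network

All runs give the same answer, so it suffices to follow one. We keep $X_n$ rounded to multiples of $\varepsilon$, which takes $O(T\log T)$ bits.

Suppose that the entries of $H_n$ are polynomially bounded and can be computed to any inverse-polynomial accuracy. Then an entry of $Y_n$ can be computed to within $\varepsilon$ in polylogarithmic extra space, by streaming over a row after subtracting its approximate maximum. The numerical error serves as $\eta_n$. The ReLU network can be evaluated exactly in polylogarithmic space, and its output is then rounded. For $\nu=1$ we take $H_n=S(X_n)$, which proves (6).

For $\nu\ge2$ there are two ways to supply $H_n$. The first is to store it, rounded to multiples of $\varepsilon$ at every layer. Since $\|H_n\|\le R+\nu\varepsilon$, this takes $O(T^2\log T)$ bits.

The second is to choose $L=O(\nu\log T)$ with $\alpha'^LR\le\varepsilon$, store the last $L$ visible states, and use

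$$H_n=(1-\alpha')\sum_{j=0}^{\min\{L-1,\,n\}}\alpha'^jS(X_{n-j}).$$

This satisfies (1) with $\xi_n=0$ for $n<L$ and $\xi_n=-(1-\alpha')\alpha'^LS(X_{n-L})$ for $n\ge L$. These errors are admissible. Entries of $H_n$ are recomputed when needed, so the space used is $O(T\nu\log^2T)$.

The cheaper of the two methods uses space $O(Z)$. ∎
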